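\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Reg}{\mathrm{Regret}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A Short Regret Analysis of Distributed Online Control for Known and Unknown LTI Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the regret guarantees of Chang and Shahrampour for a network of linear time-invariant (LTI) systems with adversarial disturbances and time-varying convex costs. We prove both of their theorems, for their algorithms, from two one-step relations. The first is a recursion for the error between a true state and an agent's prediction of it. The second is the projection inequality for the distributed gradient step, whose negative term pays at once for disagreement between agents and for changes of policy. No transfer matrices, losses with memory, or bounds on the consensus error are needed. For known dynamics the regret is $O(\sqrt{T}\log T/(1-\beta))$, where $T$ is the horizon and $1-\beta$ is the spectral gap of the network. For unknown dynamics the same argument adds $O(T^{2/3}\sqrt{\log(2/\delta)})$ with probability at least $1-\delta$. Both bounds are slightly stronger than the original ones.
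\end{abstract}

\section{Introduction}
Online learning is now a standard way to control a linear system whose costs and disturbances are chosen by an adversary. A controller is judged by its \emph{regret}, the amount by which its total cost exceeds that of the best linear policy for the realized sequence. Gradient descent on a disturbance feedback controller (DFC) has regret of order $\sqrt{T}$, up to logarithms, when the dynamics is known \cite{agarwal}. Preceded by an identification phase, it has regret of order $T^{2/3}$ when the dynamics is unknown \cite{hks}.

Chang and Shahrampour \cite{cs} carried these results to a network in which each agent sees only its own share of the cost and runs distributed online gradient descent (D-OGD). Their bounds are $O(\sqrt{T}\log T/(1-\beta)^2)$ for known dynamics and
\[
O\Big(\Big(T^{2/3}\sqrt{\log\delta^{-1}}+\frac{\sqrt{T}}{(1-\beta)^2}\Big)\mathrm{poly}(\log T)\Big)
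\]
for unknown dynamics.

In this setting, three effects separate what an agent pays from what the network optimizes. (I) The state depends on \emph{past} policies. (II) The agents hold \emph{different} policies. (III) They may also hold different \emph{models}. The proof in \cite{cs} estimates these effects one at a time, through eighteen auxiliary results. It uses transfer matrices and losses with memory for (I), an unrolled consensus recursion for (II), and perturbation bounds for the transfer matrices for (III). We show that the three effects need no separate treatment. Our contributions are the following.
\begin{enumerate}
\item We remove the consensus analysis. The projection inequality for one D-OGD step contains the negative of a weighted sum of squared distances from each \emph{new} iterate to the \emph{old} iterates of its neighbors. This one quantity controls both (I) and (II), and completing a square absorbs them (Lemma~\ref{lem:ogd}).

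\item We use one approximation lemma. The trajectory of any agent, the trajectory of the comparator, and the prediction of any agent satisfy the same stable recursion up to a small input. Subtracting two copies of it handles truncation, the comparator, the initial state and (III) together (Lemma~\ref{lem:track}).

\item We deduce both theorems from one deterministic bound (Theorem~\ref{thm:master}). The factor $(1-\beta)^{-2}$ becomes $(1-\beta)^{-1}$, and the term $T^{2/3}$ loses its factor $\mathrm{poly}(\log T)$. Beyond elementary convexity and linear algebra, we use only McDiarmid's inequality.
\end{enumerate}

\section{Related Literature}
\textbf{Centralized Online Control:} The DFC, and its use to imitate a linear policy, are due to \cite{agarwal}, whose analysis reduces control to online convex optimization with memory \cite{anava}. That reduction was streamlined in \cite{kumar} by allowing unbounded memory, with a different algorithm and weighted norms. Contractive systems with slowly varying policies are treated in \cite{lin}. The closest precedent for Lemma~\ref{lem:track} is the tracking-error identity of Xu \cite[Sec.~3.2]{xu}, which reduces control to learning with switching costs. A scalar version appears in \cite[Lemma~5.3]{asgari}. Those arguments concern one agent and a reference that obeys known dynamics exactly. We use the same one-step idea for a truncated reference computed from another agent's inexact model, and we apply it to the comparator as well.

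\textbf{Distributed Optimization:} D-OGD \cite{yan} combines online gradient descent \cite{zinkevich} with projected consensus \cite{nedic}. Its usual analysis first bounds the consensus error, by expanding the iterates in powers of the mixing matrix and estimating the projection residuals. A control application then needs a further bound on the step lengths. Lemma~\ref{lem:ogd} avoids both steps, although its ingredients have precedents. Gossip is interpreted as a quadratic penalty in \cite{yuan} and combined with proximal steps in \cite{margellos}. A Lyapunov analysis of another decentralized projected method is given in \cite{panahi}. Absorbing a linear term into a negative proximal term is familiar from mirror descent \cite{beck}.

\textbf{Distributed Online Control:} After \cite{cs}, Chang \cite{chang} studied a distributed spectral controller for known dynamics and diagonalizably stable comparators. That analysis uses the geometric mixing of the network and has separate parts for approximation, learning and memory. It already obtains the factor $(1-\beta)^{-1}$, which is the usual one for D-OGD, so we claim no novelty for this rate.

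\textbf{System Identification:} The estimator below is that of \cite{hks}, with the averaging step of \cite{cs}. From \cite{hks} we also take the perturbation of a stability certificate and the idea of reading a true trajectory in the estimated model. We replace its martingale argument by bounded differences, and its induction on the estimated noise by a classical small-gain argument.

\section{Preliminaries and Problem Setup}
\subsection{Notation}
\begin{center}
\begin{tabular}{|c||l|}
\hline
$[m]$ & $\{1,\ldots,m\}$\\ \hline
$\norm{\cdot}$ & Euclidean norm, or the induced matrix norm\\ \hline
$\norm{\cdot}_F$, $\ip{\cdot}{\cdot}$ & Frobenius norm and inner product\\ \hline
$\Pi_{\Mc}$ & Projection onto $\Mc$ in $\norm{\cdot}_F$\\ \hline
$(a;b)$ & The vector $a$ stacked on $b$\\ \hline
$X^\dagger$ & $X^\top(XX^\top)^{-1}$, for $X$ of full row rank\\ \hline
\end{tabular}
\end{center}
A \emph{constant} may depend on the parameters $\kappa,\gamma,W,G_c,d_1,d_2,q,m$ introduced below, and on the factors implicit in a stated choice of hyper-parameters. It never depends on $T,H,\eta,\beta,\delta$ or the model error $\epsilon$. We write $O(a)$ for a scalar, vector or matrix whose norm is at most a constant times $a$.

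\subsection{Dynamical System and Cost Model}
The setting is that of \cite{cs}. Agent $i\in[m]$ has state $x_{i,t}\in\mathbb{R}^{d_1}$ and action $u_{i,t}\in\mathbb{R}^{d_2}$, with
\[
x_{i,t+1}=Ax_{i,t}+Bu_{i,t}+w_t,\qquad x_{i,1}=0 .
\]
After acting in round $t$, it learns its local cost function $c_{i,t}$.

\textbf{Benchmark and Individual Regret:} For a gain $K^*$, let $(x_t^*,u_t^*)$ be the trajectory of the policy $u=-K^*x$ from $x_1^*=0$ under the same disturbances. The regret $\Reg_T^j$ of agent $j$ is the supremum of
\[
\sum_{t=1}^T\sum_{i=1}^m\big[c_{i,t}(x_{j,t},u_{j,t})-c_{i,t}(x_t^*,u_t^*)\big]
\]
over $K^*$ in the class $\Kc$ of Definition~\ref{def:stable}.

\textbf{Network Structure:} The agents communicate through a symmetric doubly stochastic matrix $P$, where $P_{li}>0$ only if $l=i$ or $l$ is a neighbor of $i$. The graph of $P$ is connected and its diagonal is positive, so its second largest singular value $\beta$ is less than $1$. Thus $\norm{Pz}\le\beta\norm{z}$ whenever the entries of $z$ sum to zero.

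\subsection{Strong Stability and Strong Controllability}
Both notions come from \cite{cohen}. Fix $\kappa\ge1$ and $0<\gamma\le1$.
\begin{definition}\label{def:stable}
The class $\Kc$ of $(\kappa,\gamma)$-strongly stable gains consists of those $K$ for which $A-BK=QLQ^{-1}$ with $\norm{L}\le1-\gamma$ and $\norm{K},\norm{Q},\norm{Q^{-1}}\le\kappa$.
\end{definition}
In particular, $\norm{(A-BK)^k}\le\kappa^2(1-\gamma)^k$ for $K\in\Kc$.
\begin{definition}
A pair $(F,B)$ is $(q,\kappa)$-strongly controllable if $C_q=[B,FB,\ldots,F^{q-1}B]$ satisfies $C_qC_q^\top\succeq\kappa^{-1}I$.
\end{definition}

\subsection{Disturbance Feedback Controller}
Fix $K\in\Kc$ and an integer $H\ge1$. A DFC adds to $-Kx$ a linear function of the last $H$ disturbances. Its parameter $M=[M^{[0]},\ldots,M^{[H-1]}]\in\mathbb{R}^{d_2\times Hd_1}$ ranges over
\[
\Mc=\big\{M:\ \|M^{[k]}\|\le2\kappa^3(1-\gamma)^k,\ 0\le k<H\big\}.
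\]

To cover known and unknown dynamics together, let learning begin after round $T_0\ge0$, and give agent $i$ a model $(\hat A_i,\hat B_i)$. Write $F=A-BK$ and $\hat F_i=\hat A_i-\hat B_iK$. The agent sets $\hat w_{i,t}=0$ for all integers $t\le T_0$ and
\begin{equation}\label{eq:what}
\hat w_{i,t}=x_{i,t+1}-\hat A_ix_{i,t}-\hat B_iu_{i,t}\qquad(t>T_0).
\end{equation}
Its disturbance history is $h_{i,t}=(\hat w_{i,t-1};\ldots;\hat w_{i,t-H})$.

\begin{definition}
The surrogate state, action and cost of agent $i$ are
\begin{align}
y_{i,t}(M)&=\sum_{k=1}^{H+1}\hat F_i^{k-1}\big(\hat w_{i,t-k}+\hat B_iMh_{i,t-k}\big),\label{eq:y}\\
v_{i,t}(M)&=-Ky_{i,t}(M)+Mh_{i,t},\label{eq:v}\\
f_{i,t}(M)&=c_{i,t}\big(y_{i,t}(M),v_{i,t}(M)\big).\nonumber
\end{align}
\end{definition}
These are the surrogates of \cite{cs}, with the terms grouped by powers of $\hat F_i$.\footnote{For the time index in $f_{i,t}$ and for the residual \eqref{eq:what}, we follow the proofs in \cite{cs}. The corresponding displays in its main text contain misprints.}

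\section{Distributed Online Control with Known System Parameters}
With $T_0=0$ and $(\hat A_i,\hat B_i)=(A,B)$, Algorithm~\ref{alg:dfc} recovers the disturbances exactly and is Algorithm~1 of \cite{cs}. We allow arbitrary initial parameters, where \cite{cs} takes them equal.

\begin{algorithm}[h]
\caption{Distributed DFC \cite{cs}}\label{alg:dfc}
\begin{algorithmic}[1]
\STATE \textbf{Require:} $P,K,\eta,H,T_0$, models $(\hat A_i,\hat B_i)$, and initial parameters $M_{i,T_0+1}\in\Mc$.
\FOR{$t=T_0+1,\ldots,T$, each agent $i$ in parallel}
\STATE Play $u_{i,t}=-Kx_{i,t}+M_{i,t}h_{i,t}$.
\STATE Receive $c_{i,t}$ and $x_{i,t+1}$, and form $\hat w_{i,t}$ by \eqref{eq:what}.
\STATE $M_{i,t+1}=\Pi_{\Mc}\big(\sum_lP_{li}M_{l,t}-\eta\nabla f_{i,t}(M_{i,t})\big)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The assumptions are those of \cite{cs}.
\begin{assumption}\label{A1}
$\norm{A},\norm{B}\le\kappa$, and $\norm{w_t}\le W$ for all $t$.
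\end{assumption}
\begin{assumption}\label{A2}
Each $c_{i,t}$ is convex. For $D\ge1$, its gradient has norm at most $G_cD$ on $\{\norm{x},\norm{u}\le D\}$.
\end{assumption}
\begin{assumption}\label{A3}
The agents are given a common gain $K\in\Kc$.
\end{assumption}

\begin{theorem}\label{thm:known}
Under Assumptions \ref{A1}--\ref{A3}, run Algorithm~\ref{alg:dfc} with the true model, $T_0=0$, $\eta=\Theta(1/\sqrt T)$, and $H=\Theta(\log T)$ such that $(1-\gamma)^H\le T^{-1/2}$. Then for every $j\in[m]$,
\[
\Reg_T^j\le O\Big(\frac{\sqrt T\log T}{1-\beta}\Big).
\]
\end{theorem}

This implies \cite[Theorem~1]{cs}. The inequality on $H$ only specifies the constant in $\Theta(\log T)$. It is also needed in \cite{cs}, whose bound contains a multiple of $T(1-\gamma)^H$. We obtain a single logarithm because states are bounded independently of $H$ and surrogate gradients are $O(\sqrt H)$. The estimates displayed in \cite{cs} include a term of order $\eta TH^3D^2$ with $D=\Theta(H)$, so as written they give a higher power of $\log T$.

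\section{Distributed Online Control with Unknown System Parameters}
When $(A,B)$ is unknown, the agents inject random signs for $T_c$ rounds, average their statistics for $T_e$ rounds, and then run Algorithm~\ref{alg:dfc} on their own estimates. Algorithm~\ref{alg:id} combines Algorithms~2 and~3 of \cite{cs}, where $T_c$ and $T_e$ are called $T_{collect}$ and $T_{exchange}$.

\begin{algorithm}[h]
\caption{Identification, then Distributed DFC \cite{cs}}\label{alg:id}
\begin{algorithmic}[1]
\STATE \textbf{Require:} $P,K,\eta,H,q,T_c,T_e$. Set $T_0=T_c+T_e$ and $n=T_c-q-1$.
\STATE In rounds $t\le T_0$, play $u_{i,t}=-Kx_{i,t}+\xi_{i,t}$, with $\xi_{i,t}$ independent and uniform on $\{\pm1\}^{d_2}$.
\STATE After round $T_c$, set $N_{i,k}=\frac1n\sum_{t=1}^nx_{i,t+k+1}\xi_{i,t}^\top$ for $0\le k\le q$.
\STATE In each of the next $T_e$ rounds, replace all $N_{i,k}$ by $\sum_lP_{li}N_{l,k}$.
\STATE Form $C_{i,0}=[N_{i,0},\ldots,N_{i,q-1}]$ and $C_{i,1}=[N_{i,1},\ldots,N_{i,q}]$.
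\STATE Set $\hat B_i=N_{i,0}$ and $\hat A_i=C_{i,1}C_{i,0}^\dagger+\hat B_iK$.
\STATE Run Algorithm~\ref{alg:dfc} from round $T_0+1$.
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{A4}
The pair $(F,B)$ is $(q,\kappa)$-strongly controllable, and the disturbances are fixed before the signs $\xi_{i,t}$ are drawn.
\end{assumption}

\begin{theorem}\label{thm:unknown}
Under Assumptions \ref{A1}--\ref{A4}, run Algorithm~\ref{alg:id} with $\eta=\Theta(1/\sqrt T)$, $T_c=\Theta(T^{2/3})$, $0\le T_e\le O(T^{2/3})$, and $H=\Theta(\log T)$ such that $(1-\gamma)^H\le T^{-1/3}$. There is a constant $C$ such that, for $\delta\in(0,1)$ and $T\ge C\log^{3/2}(2/\delta)$, with probability at least $1-\delta$ every $j\in[m]$ satisfies
\[
\Reg_T^j\le O\Big(T^{2/3}\sqrt{\log(2/\delta)}+\frac{\sqrt T\log T}{1-\beta}\Big).
\]
\end{theorem}

Taking $T_e=\Theta(\log T)$ gives \cite[Theorem~2]{cs}.

\begin{remark}
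We have spelled out two conditions that \cite{cs} uses in its proof. The lower bound on $T$ makes the model error smaller than a constant, as its Lemma~16 requires. Disturbances fixed in advance are assumed in the concentration lemma of \cite{hks}, on which its Lemma~13 rests. The estimator can be inconsistent otherwise: for one agent and $w_t=\Xi\xi_{1,t-1}$, the mean of $N_{1,1}$ is $FB+\Xi$. The costs may be chosen adaptively in both theorems, and so may the disturbances in Theorem~\ref{thm:known}.
\end{remark}

\begin{remark}
As in \cite{cs}, the theorems treat $m$ as a constant. Lemma~\ref{lem:ogd} has a factor $m^2$, as does \cite[Theorem~9]{cs}, whereas \cite{chang} obtains $m^{3/2}$ for its controller. We also do not use the factor $m^{-1/2}$ that averaging can gain in the model error.
\end{remark}

The complete proofs are in the supplementary section and have three components. \textbf{(i) Approximation:} All signals are bounded (Lemma~\ref{lem:bounded}), and true costs match surrogate costs up to a small error and a charge for changing the parameter (Lemma~\ref{lem:track}). \textbf{(ii) Learning:} D-OGD has low individual regret even with that charge (Lemma~\ref{lem:ogd}). \textbf{(iii) Identification:} Each agent's own statistics are already accurate, and averaging preserves the error bound (Lemma~\ref{lem:id}). The table shows what each lemma replaces.

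\begin{center}
\begin{tabular}{|l||l|}
\hline
Here & In \cite{cs}\\ \hline
Lemma~\ref{lem:bounded} & Lemmas 7, 10, 12, 16\\ \hline
Lemma~\ref{lem:track} & Lemmas 3--6, 11, 17, 18\\ \hline
Lemma~\ref{lem:ogd} & Lemmas 8, 19 and Theorems 9, 20\\ \hline
Lemma~\ref{lem:id} & Lemmas 13, 14 and Theorem 15\\ \hline
\end{tabular}
\end{center}

\section*{Conclusion}
We derived both regret theorems of \cite{cs} from one error recursion and one projection inequality, each of which involves only two consecutive rounds. The resulting bound is deterministic and linear in the model error, so any other estimator can be inserted into it. A natural next question is whether the same argument extends to partial observation or to time-varying comparators.

\newpage
\onecolumn
\section{Supplementary}

\subsection{Approximation of Trajectories by Surrogates}
This subsection and the next are deterministic. We work under Assumptions \ref{A1}--\ref{A3} and consider any run of Algorithm~\ref{alg:dfc} in which, for all $i$,
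\begin{equation}\label{eq:setting}
\|\hat A_i-A\|,\ \|\hat B_i-B\|\le\epsilon\le\epsilon_0,
\qquad\text{and}\qquad
\norm{u_{i,t}+Kx_{i,t}}\le\sqrt{d_2}\quad\text{for }t\le T_0 .
\end{equation}
The constant $\epsilon_0\in(0,\gamma/(4\kappa^3)]$ is chosen in Lemma~\ref{lem:bounded}. Known dynamics is the case $\epsilon=T_0=0$. Put
\[
\rho=1-\gamma+2\kappa^3\epsilon\le1-\gamma/2,\qquad\theta=\epsilon+(1-\gamma)^H .
\]
By the mean value theorem, $\rho^H\le(1-\gamma)^H+2\kappa^3\epsilon H(1-\gamma/2)^{H-1}=O(\theta)$.

We use two consequences of the geometric series. First, suppose that $\norm{\Phi^k}\le\kappa^2\rho^k$ for all $k\ge0$, and that $e_{t+1}=\Phi e_t+p_t$ for $s\le t<T$. Then $e_t=\Phi^{t-s}e_s+\sum_{r=s}^{t-1}\Phi^{t-1-r}p_r$, so
\begin{equation}\label{eq:gain}
\max_t\norm{e_t}\le\frac{2\kappa^2}{\gamma}\Big(\norm{e_s}+\max_t\norm{p_t}\Big),
\qquad
\sum_t\norm{e_t}\le\frac{2\kappa^2}{\gamma}\Big(\norm{e_s}+\sum_t\norm{p_t}\Big).
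\end{equation}
This applies to $\Phi=A-BK^*$ for every $K^*\in\Kc$, including $\Phi=F$. In particular, $x_t^*$ and $u_t^*$ are $O(1)$. It also applies to $\Phi=\hat F_i$: writing $F=QLQ^{-1}$, we have $\|Q^{-1}\hat F_iQ\|\le1-\gamma+\kappa^2(1+\kappa)\epsilon\le\rho$. Second,
\begin{equation}\label{eq:block}
\norm{M(z_1;\ldots;z_H)}\le\frac{2\kappa^3}{\gamma}\max_k\norm{z_k}\qquad\text{for all }M\in\Mc\text{ and }z_1,\ldots,z_H\in\mathbb{R}^{d_1}.
\end{equation}

\begin{lemma}[Bounded signals]\label{lem:bounded}
If the constant $\epsilon_0$ is small enough, the following hold for all $i$ and $t\le T$.
\begin{enumerate}
\item[(a)] The vectors $x_{i,t},u_{i,t},\hat w_{i,t}$ are $O(1)$, and $\hat w_{i,t}=w_t+O(\epsilon)$ for $t>T_0$.
\item[(b)] On $\Mc$, the maps $y_{i,t}$ and $v_{i,t}$ are $O(1)$ and $O(\sqrt H)$-Lipschitz in $\norm{\cdot}_F$, and $f_{i,t}$ is convex with $\norm{\nabla f_{i,t}}_F=O(\sqrt H)$.
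\end{enumerate}
\end{lemma}
\begin{proof}
Let $S=\max_{i,\,t\le T}\norm{\hat w_{i,t}}$, which is finite. By \eqref{eq:setting} and \eqref{eq:block}, $u_{i,t}+Kx_{i,t}=O(1+S)$ in every round. Since $x_{i,t+1}=Fx_{i,t}+B(u_{i,t}+Kx_{i,t})+w_t$, \eqref{eq:gain} gives $\norm{x_{i,t}}+\norm{u_{i,t}}\le C_1(1+S)$ for a constant $C_1$. Hence, for $t>T_0$,
\[
\norm{\hat w_{i,t}-w_t}=\|(A-\hat A_i)x_{i,t}+(B-\hat B_i)u_{i,t}\|\le C_1\epsilon(1+S).
\]
Take $\epsilon_0\le1/(2C_1)$. Then $S\le W+(1+S)/2$, so $S\le2W+1$, which proves (a).

Now $Mh_{i,t}=O(1)$ on $\Mc$ by \eqref{eq:block}, and $\norm{(M-M')h_{i,t}}\le S\sqrt H\norm{M-M'}_F$ for all $M,M'$. Since $\sum_k\|\hat F_i^k\|=O(1)$, the claims on $y_{i,t}$ and $v_{i,t}$ follow from \eqref{eq:y} and \eqref{eq:v}. These maps are affine, so Assumption~\ref{A2} and the chain rule give the claims on $f_{i,t}$.
\end{proof}

Every true or surrogate state-action pair therefore lies in a ball of constant radius, on which the costs are $O(1)$-Lipschitz. For $K^*\in\Kc$, define $M^*$ as in \cite{agarwal} by $M^{*[k]}=(K-K^*)(A-BK^*)^k$. Then $\|M^{*[k]}\|\le2\kappa^3(1-\gamma)^k$, so $M^*\in\Mc$.

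\begin{lemma}[True costs and surrogate costs]\label{lem:track}
Let $(x_t,u_t,M_t)$ be either $(x_{j,t},u_{j,t},M_{j,t})$ for an agent $j$, or $(x_t^*,u_t^*,M^*)$ for a gain $K^*\in\Kc$. Then for every $i\in[m]$,
\[
\sum_{t=T_0+1}^T\big|c_{i,t}(x_t,u_t)-f_{i,t}(M_t)\big|
=O\Big(H+T\theta+\sqrt H\sum_{t=T_0+1}^T\norm{M_{t+1}-M_t}_F\Big).
\]
\end{lemma}
\begin{proof}
Each summand is $O(1)$, so the first $H$ contribute $O(H)$. For $T_0+H<t\le T$ we claim that
\begin{equation}\label{eq:input}
u_t+Kx_t=M_th_{i,t}+O(\theta).
\end{equation}
For agent $j$, the left side is $M_th_{j,t}$. For the comparator, it is
\[
(K-K^*)x_t^*=M^*(w_{t-1};\ldots;w_{t-H})+(K-K^*)(A-BK^*)^Hx_{t-H}^*,
\]
and the last term is $O(\theta)$. By Lemma~\ref{lem:bounded}(a), corresponding blocks of $h_{i,t}$, $h_{j,t}$ and $(w_{t-1};\ldots;w_{t-H})$ differ by $O(\epsilon)$. Thus \eqref{eq:block} proves \eqref{eq:input} in both cases.

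In $x_{t+1}=Fx_t+B(u_t+Kx_t)+w_t$ all signals are $O(1)$, so replacing $(F,B,w_t)$ by $(\hat F_i,\hat B_i,\hat w_{i,t})$ causes an error $O(\epsilon)$. Together with \eqref{eq:input}, this gives the first line below:
\begin{align*}
x_{t+1}&=\hat F_ix_t+\hat B_iM_th_{i,t}+\hat w_{i,t}+O(\theta),\\
y_{i,t+1}(M_t)&=\hat F_iy_{i,t}(M_t)+\hat B_iM_th_{i,t}+\hat w_{i,t}+O(\theta).
\end{align*}
The second line is \eqref{eq:y} with its index shifted. Its error term is exactly $-\hat F_i^{H+1}(\hat w_{i,t-H-1}+\hat B_iM_th_{i,t-H-1})=O(\rho^H)$.

Let $e_t=x_t-y_{i,t}(M_t)$. Subtracting the two lines and using the Lipschitz bound on $y_{i,t+1}$, we get
\[
e_{t+1}=\hat F_ie_t+O\big(\theta+\sqrt H\norm{M_{t+1}-M_t}_F\big)\qquad(T_0+H<t<T).
\]
Moreover, $u_t-v_{i,t}(M_t)=-Ke_t+O(\theta)$ by \eqref{eq:v} and \eqref{eq:input}, so the $t$-th summand is $O(\norm{e_t}+\theta)$. Since $e_{T_0+H+1}=O(1)$, the second inequality in \eqref{eq:gain} finishes the proof.
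\end{proof}

\subsection{Bounds for Distributed Gradient Descent and the Individual Regret (Known System)}
Lemma~\ref{lem:track} leaves a regret on the surrogate costs and a charge for movement. The next lemma bounds their sum. It uses only the update in line 5 of Algorithm~\ref{alg:dfc}.

\begin{lemma}[Individual regret with movement]\label{lem:ogd}
Let $R$ be the Frobenius diameter of $\Mc$, and suppose that each $f_{i,t}$ is convex with $\norm{\nabla f_{i,t}}_F\le G$ on $\Mc$. Then for all $j\in[m]$ and $M^*\in\Mc$,
\begin{equation}\label{eq:ogd}
\sum_{t=T_0+1}^T\sum_{i=1}^m\Big[f_{i,t}(M_{j,t})-f_{i,t}(M^*)+G\norm{M_{j,t+1}-M_{j,t}}_F\Big]
\le\frac{mR^2}{2\eta}+\frac{24\,\eta\,m^2G^2T}{1-\beta}.
\end{equation}
\end{lemma}
\begin{proof}
All norms in this proof are Frobenius norms. Let $V_t=\sum_i\norm{M_{i,t}-M^*}^2$. Fix $t$ and write
\[
a_i=M_{i,t+1}-M^*,\qquad b_i=M_{i,t}-M^*,\qquad g_i=\nabla f_{i,t}(M_{i,t}),\qquad\Delta=\max_{i,l}\norm{a_i-b_l}.
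\]
Thus $\Delta$ is the largest distance from a new iterate to an old one, and $\norm{b_j-b_i}\le2\Delta$. By the Lipschitz bound and convexity, the bracket in \eqref{eq:ogd} is at most
\begin{equation}\label{eq:linear}
G\norm{b_j-b_i}+\ip{g_i}{b_i}+G\norm{a_j-b_j}\le\ip{g_i}{a_i}+4G\Delta .
\end{equation}

The optimality condition for the projection, tested at $M^*$, reads $\ip{\sum_lP_{li}b_l-\eta g_i-a_i}{a_i}\ge0$. Hence
\[
2\eta\ip{g_i}{a_i}\le2\sum_lP_{li}\ip{b_l-a_i}{a_i}=\sum_lP_{li}\big(\norm{b_l}^2-\norm{a_i}^2-\norm{a_i-b_l}^2\big).
\]
Since $P$ is doubly stochastic, summing over $i$ gives
\begin{equation}\label{eq:energy}
2\eta\sum_i\ip{g_i}{a_i}\le V_t-V_{t+1}-E,\qquad\text{where }E=\sum_{i,l}P_{li}\norm{a_i-b_l}^2 .
\end{equation}

To compare $E$ with $\Delta$, write $a_i=\bar a+a_i'$ and $b_l=\bar b+b_l'$, where the bars denote averages over the agents. Let $U=\sum_i\norm{a_i'}^2+\sum_l\norm{b_l'}^2$. Since $\sum_lb_l'=0$, Cauchy--Schwarz and the definition of $\beta$ give $2\sum_{i,l}P_{li}\ip{a_i'}{b_l'}\le\beta U$. Therefore
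\begin{equation}\label{eq:gap}
E=m\|\bar a-\bar b\|^2+U-2\sum_{i,l}P_{li}\ip{a_i'}{b_l'}\ge(1-\beta)\big(\|\bar a-\bar b\|^2+U\big)\ge\frac{1-\beta}{3}\Delta^2,
\end{equation}
where the last step uses $a_i-b_l=(\bar a-\bar b)+a_i'-b_l'$.

By \eqref{eq:linear}--\eqref{eq:gap}, the contribution of round $t$ to \eqref{eq:ogd} is at most
\[
\frac{V_t-V_{t+1}}{2\eta}+4mG\Delta-\frac{1-\beta}{6\eta}\Delta^2\le\frac{V_t-V_{t+1}}{2\eta}+\frac{24\,\eta\,m^2G^2}{1-\beta},
\]
whatever the value of $\Delta$. Sum over $t$ and use $V_{T_0+1}\le mR^2$.
\end{proof}

\begin{theorem}[Regret with approximate models]\label{thm:master}
Under Assumptions \ref{A1}--\ref{A3} and \eqref{eq:setting}, for all $\eta>0$, $H\ge1$ and $j\in[m]$,
\[
\Reg_T^j\le O\Big(T_0+H+T\epsilon+T(1-\gamma)^H+\frac1\eta+\frac{\eta HT}{1-\beta}\Big).
\]
\end{theorem}
\begin{proof}
Fix $K^*\in\Kc$. The first $T_0$ rounds contribute $O(T_0)$, because both trajectories are $O(1)$. Choose $G=O(\sqrt H)$ at least as large as the gradient bound in Lemma~\ref{lem:bounded}(b) and the coefficient of the movement in Lemma~\ref{lem:track}. Apply Lemma~\ref{lem:track} to agent $j$ and to the comparator, whose parameter does not move. The remaining rounds then contribute at most $O(H+T\theta)$ plus the left side of \eqref{eq:ogd}. Finally, $R^2\le16d_2\kappa^6\sum_{k\ge0}(1-\gamma)^{2k}=O(1)$, so Lemma~\ref{lem:ogd} gives the claim.
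\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
Take $\epsilon=T_0=0$ in Theorem~\ref{thm:master}. The terms $H$, $T(1-\gamma)^H$ and $1/\eta$ are $O(\sqrt T)$, and $\eta HT=O(\sqrt T\log T)$.
\end{proof}

\subsection{System Identification}
It remains to bound $\epsilon$. We use McDiarmid's inequality \cite{mcdiarmid}: if a real function $Z$ of $N$ independent random variables changes by at most $b$ when any one of them is changed, then $\Pr(|Z-\mathbb{E}Z|\ge a)\le2\exp(-2a^2/(Nb^2))$ for all $a>0$.

\begin{lemma}[Model error]\label{lem:id}
Let Assumptions \ref{A1}, \ref{A3} and \ref{A4} hold, let $\delta\in(0,1)$, and put $\alpha=\sqrt{\log(2/\delta)/T_c}$. Suppose that $\alpha$ is below a small enough constant. Then for any $T_e\ge0$, with probability at least $1-\delta$, all the estimates in Algorithm~\ref{alg:id} are well defined and satisfy $\hat A_i=A+O(\alpha)$ and $\hat B_i=B+O(\alpha)$.
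\end{lemma}
\begin{proof}
Since $\alpha$ is small, $n\ge T_c/2$. During exploration $x_{i,t+1}=Fx_{i,t}+B\xi_{i,t}+w_t$, so $x_{i,t}=O(1)$ by \eqref{eq:gain}. The disturbances are fixed, and the sign vectors are independent with mean zero and identity covariance. Hence $\mathbb{E}[x_{i,t+k+1}\xi_{i,t}^\top]=F^kB$.

Changing one vector $\xi_{i,s}$ changes one input of this recursion by $O(1)$. By the second inequality in \eqref{eq:gain}, the resulting changes in the states have norms summing to $O(1)$. At most one factor $\xi_{i,t}^\top$ in the sum defining $N_{i,k}$ changes as well, so $N_{i,k}$ changes by $O(1/T_c)$. Apply McDiarmid's inequality with $N=T_c$ to each of the $m(q+1)d_1d_2$ entries. By a union bound, with probability at least $1-\delta$,
\[
\max_{i,k}\|N_{i,k}-F^kB\|=O(\alpha).
\]
The exchange rounds take convex combinations over the agents, so they do not increase this maximum.

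On this event, $\hat B_i=B+O(\alpha)$, $C_{i,0}=C_q+O(\alpha)$ and $C_{i,1}=FC_q+O(\alpha)$. By Assumption~\ref{A4}, $\|C_q^\top z\|\ge\kappa^{-1/2}\norm{z}$ for all $z$. For small $\alpha$, it follows that $C_{i,0}$ has full row rank and $\|C_{i,0}^\dagger\|\le2\sqrt\kappa$. Therefore
\[
\hat F_i-F=(C_{i,1}-FC_{i,0})C_{i,0}^\dagger=O(\alpha),\qquad
\hat A_i-A=(\hat F_i-F)+(\hat B_i-B)K=O(\alpha).\qedhere
\]
\end{proof}

\subsection{Bound for the Individual Regret (Unknown System)}
\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
Here $\alpha=O(T^{-1/3}\sqrt{\log(2/\delta)})$. If $T\ge C\log^{3/2}(2/\delta)$ with $C$ large enough, then $T_0<T$, and Lemma~\ref{lem:id} shows that \eqref{eq:setting} holds with $\epsilon=O(\alpha)\le\epsilon_0$, with probability at least $1-\delta$. Theorem~\ref{thm:master} applies to every realization in this event and to every $j$. The terms $T_0$, $H$, $T(1-\gamma)^H$ and $1/\eta$ are $O(T^{2/3})$. The remaining two are $T\epsilon=O(T^{2/3}\sqrt{\log(2/\delta)})$ and $\eta HT/(1-\beta)=O(\sqrt T\log T/(1-\beta))$.
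\end{proof}

\end{document}
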